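# HOW ASYMMETRY CHANGES THE OPTIMAL ESTIMATION RATE: GQARCH-ITÔ MODEL

Claude

*Autonomous unpublished manuscript*

Volatility asymmetry does not affect the known rate $n^{-1/2}+m^{-1/4}$ of quasi-likelihood estimation in the GQARCH-Itô model. We show that it does affect the optimal rate. The data are $n$ exact daily prices and $m$ equally spaced prices per day with Gaussian noise, where $n$ grows like a power of $m$. The drift is known, the initial variance is unknown, $\beta+\gamma<1$, and $\alpha^2<4\beta\omega$. We prove lower bounds and construct estimators that match them up to an arbitrarily small power of $m$. In this sense the optimal rate for $\omega$, $\beta$ and $\alpha$ is $n^{-1/2}m^{-1/4}$. For $\gamma$, $\omega/\beta$ and $\alpha/\beta$ it depends on an explicit Bessel dimension $\delta>1$, and it is polynomially faster exactly when $\delta<3$. It then equals $n^{-1/2}m^{-(6-\delta)/12}$ or $n^{-1/(2\delta-4)}m^{-1/4}$, according to the number of days. The faster rates cannot occur without asymmetry.

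**MOS subject classification:** 62M05, 62M10, 62F12, 62C20

## 1. INTRODUCTION

Volatility can be learned from daily returns and from intraday prices. Kim and Wang (2016) joined the two sources in the GARCH-Itô model. Yuan, Zhou, Xu, Sun and Cui (2021) added the asymmetry term of Sentana (1995) and obtained the GQARCH-Itô model. With $n$ days and $m$ noisy prices per day, their quasi-maximum likelihood estimator has rate $n^{-1/2}+m^{-1/4}$. They observed that asymmetry leaves this rate unchanged, and they asked for a better estimation method.

The same rate was obtained by Song et al. (2021) for realized GARCH-Itô models and by Kim, Shin and Wang (2023) for overnight models. For diffusions observed with noise on a fixed interval, Gloter and Jacod (2001a, b) constructed estimators with rate $m^{-1/4}$ and proved optimality for deterministic volatility. Reiß (2011) and Ogihara (2018) extended this theory to nonparametric and nonsynchronous settings, again with lower bounds for deterministic volatility. These results suggest the rate $n^{-1/2}m^{-1/4}$ over $n$ days.

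However, the asymmetry term can bring the instantaneous variance arbitrarily close to zero during the day. This can happen even under Sentana's positivity condition, which keeps the variance away from zero at integer times. Visits near zero are known to accelerate drift estimation for a continuously observed square-root diffusion (Overbeck, 1998; Ben Alaya and Kebaier, 2012). In our problem the price at which the variance vanishes is unknown, moves with time, and is hidden by noise.

We determine the resulting optimal exponents, for known drift, Gaussian noise, polynomially many days and parameters in the region (2.2) below. First, we prove lower bounds for all estimators. Second, we construct estimators that come arbitrarily close to these exponents without knowing the regime. Three directions of the parameter undergo a phase transition as the asymmetry grows, while the fourth does not. To our knowledge, neither the lower bounds nor the transition have appeared before.

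Several tools come from earlier work. Gloter and Hoffmann (2007) obtained lower bounds under noise by transforming the hidden path. Our transformation is a coupling by feedback control and change of measure, as used in ergodic theory by Hairer, Mattingly and Scheutzow (2011). The main work is to control this coupling where the variance vanishes. The estimator combines pre-averaging (Jacod et al., 2009) with exact polynomial moment equations of the kind used by Forman and Sørensen (2008).

Section 2 describes the model and its behaviour near zero variance. Section 3 gives the estimator and the main theorems. Section 4 works out an example, and Section 5 concludes. All proofs are in the Appendix.

## 2. GQARCH-ITÔ MODEL

### 2.1 The model and its parameters

We assume that the drift is known and subtract it. Day $i$ is the interval $[i,i+1]$. Write $V_i=\sigma_i^2$ and $\xi_i=X_i-X_{i-1}$.

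**Definition 1** (Yuan et al., 2021). The log price $X$ follows the GQARCH-Itô model with parameter $\theta=(\omega,\beta,\gamma,\alpha)$ if $dX_t=\sigma_t\,dB_t$ and, for $0\le t\le1$,
$$\sigma_{i+t}^2=V_i+\{\omega-(1-\gamma)V_i\}t+\alpha(X_{i+t}-X_i)+\beta(X_{i+t}-X_i)^2 .$$

In particular,
$$V_i=\omega+\gamma V_{i-1}+\alpha\xi_i+\beta\xi_i^2. \tag{2.1}$$
Our parameter space is
$$\Theta=\{\theta:\ \omega,\beta,\gamma>0,\quad \beta+\gamma<1,\quad \alpha^2<4\beta\omega\}. \tag{2.2}$$
We also use the coordinates
$$\vartheta=(\beta,\psi),\qquad \psi=(\omega/\beta,\ \gamma,\ \alpha/\beta).$$
Changing $\beta$ with $\psi$ and $V_0/\beta$ fixed multiplies the variance, as a function of the price path, by a constant.

Within a given day we use local time $t\in[0,1]$ and put $Z_t=X_{i+t}-X_i$. With $V=V_i$, $b=\omega-(1-\gamma)V$ and $p=(V,b,\alpha,\beta)$, we have
$$dZ_t=\sigma_t\,dB_t,\qquad \sigma_t^2=v_t=v_p(t,Z_t),\qquad v_p(t,z)=V+bt+\alpha z+\beta z^2. \tag{2.3}$$

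### 2.2 Small values of the instantaneous variance

Let $\chi=\alpha^2/(4\beta)$ and $\underline V=(\omega-\chi)/(1-\gamma)>0$. Set $\delta=\infty$ if $\chi\le\underline V$, and otherwise set
$$\delta=\frac{\chi}{\beta(\chi-\underline V)}=\frac{(1-\gamma)\alpha^2}{\beta\{(2-\gamma)\alpha^2-4\beta\omega\}}. \tag{2.4}$$
Then $\delta>1/\beta>1$, and $1/\delta$ is continuous on $\Theta$. Near zero, the variance behaves like a squared Bessel process whose dimension depends on the opening variance and the time of day. The smallest such dimension is $\delta$; see (A.9).

**Proposition 1.** *Let $\theta\in\Theta$ and $V_0\ge\underline V$.*

*(a) The model has a unique strong solution. It satisfies $\sigma_t^2\ge0$, $V_i\ge\underline V$ and $\sup_iE(V_i+\xi_i^2)<\infty$.*

*(b) For $0<\nu<\delta$ we have $E[\int_i^{i+1}\sigma_t^{-\nu}dt\mid\mathcal F_i]\le C$. If also $\nu>2$, then for every $\ell>0$,*
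$$P\Big(\min_{i\le t\le i+1}\sigma_t^2\le\ell\ \Big|\ \mathcal F_i\Big)\le C\ell^{\nu/2-1}.$$

*The bounds are locally uniform in $(\theta,V_0)$.*

## 3. PARAMETER ESTIMATION FOR GQARCH-ITÔ MODEL

### 3.1 Estimation from blocks with small variance

We observe $X_0,\dots,X_n$ and
$$Y_{k/m}=X_{k/m}+\epsilon_k,\qquad k=1,\dots,nm.$$
The errors are i.i.d. $N(0,a^2)$ with fixed $a>0$, and they are independent of $B$. When $n=m^{\kappa+o(1)}$, define
$$q_*=\min\Big\{\frac13,\ \frac{2\kappa}{(\delta-2)_+}\Big\},\qquad \rho(q)=\frac\kappa2+\frac14+\frac{q(3-\delta)_+}{4}, \tag{3.1}$$
with the conventions $2\kappa/0=\infty$ and $2\kappa/\infty=0$. Put $\rho_0=\rho(0)$ and $\rho_*=\rho(q_*)$.

The following heuristic explains (3.1). The information about an additive change of variance is of order $\sqrt m\int\sigma_t^{-3}dt$, so small variances dominate when $\delta<3$. Variances below $m^{-1/3}$ cannot be resolved through the noise. When $\delta>2$, variances much below $n^{-2/(\delta-2)}$ are not reached in $n$ days. The smallest useful variance is therefore $m^{-q_*}$.

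Fix a level $\ell=m^{-q}$ with $0\le q<1/3$. Let $N=\lceil\sqrt{m/\ell}\,\rceil$ and $\tau=N/m$. Divide each day into blocks of five cells with $N$ observations each, and discard any remainder. For a block of day $i$:

- $r$ is its starting local time;
- $A_0,\dots,A_4$ are the averages of $Y-X_i$ over cells $0,\dots,4$;
- $\bar t$ is the average observation time in cell 2.

Define
$$Q=\frac{(A_3-A_1)(A_4-A_2)}{\tau},$$
$$f(p)=\frac{e^{\beta\tau}-1}{\beta\tau}\big(V+b\bar t+\alpha A_2+\beta A_2A_3\big)+\frac{e^{\beta\tau}-1-\beta\tau}{\beta^2\tau}\,b .$$

**Proposition 2.** *Let $\mathcal G$ be generated by the Brownian motion and the errors up to the end of cell 0. At the true $p$, we have $E[Q-f(p)\mid\mathcal G]=0$.*

This identity is exact, so no bias accumulates over the days.

For a candidate $\vartheta$, run (2.1) from the initial value zero to obtain $p_i(\vartheta)$. Write $v_i(\vartheta;t,z)=v_{p_i(\vartheta)}(t,z)$ and $f(\vartheta)=f(p_i(\vartheta))$. Call day $i$ *quiet* if
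$$\Gamma_i=\sum_{k=1}^ik^{-2}(1+\xi_{i+1-k}^2)\le\log^2m .$$
Given a current estimate $\tilde\vartheta$, a step adds
$$\Big(\sum gg^T\Big)^{-1}\sum g\,\{Q-f(\tilde\vartheta)\} \tag{3.2}$$
to the coordinates being updated. Here $g$ is the gradient of $v_i(\cdot\,;r,A_0)$ at $\tilde\vartheta$ in those coordinates. There are two kinds of step.

- A *regular step* has $\ell=1$, updates all of $\vartheta$, and sums over all blocks of quiet days.
- A *boundary step* has $\ell<1$ and updates only $\psi$. It sums over those blocks of quiet days for which $v_i(\tilde\vartheta;r,A_0)\le2\ell$.

Fix a positive integer $K$, and form $2K+1$ consecutive segments of $\lfloor n/(2K+1)\rfloor$ days. The estimator $\hat\theta_K$ is computed as follows.

1. On each of days 0 and 1, with $\ell=1$, regress $Q$ on $(1,r,A_0,A_0^2)$ to estimate $p$. Take $\alpha$ and $\beta$ from day 0, and solve $\hat b_i=\omega-(1-\gamma)\hat V_i$, $i=0,1$, for $(\omega,\gamma)$.
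2. Make one regular step on each of segments $2,\dots,K+1$.
3. Compute $\hat\delta$ and $\hat q_*$ from the current estimate and $\log n/\log m$. Put $\bar q=(\lfloor K\hat q_*\rfloor-1)/K$. Stop if $\hat\delta\ge3$ or $\bar q\le0$.
4. For $k=1,\dots,K$, make a boundary step with $q_k=(1-2^{-k})\bar q$ on segment $K+1+k$.

If a linear system is singular or an iterate leaves $\Theta$, return a fixed point of $\Theta$.

### 3.2 Asymptotic theory

**Assumption 1.**

(a) $\theta_0\in\Theta$, and the initial variance is an unknown constant $V_0>\underline V(\theta_0)$.

(b) The drift is known, and the observations are as in Section 3.1.

(c) $m\to\infty$ and $\log n/\log m\to\kappa\in(0,\infty)$.

The quantities $\delta$ and $\rho_*$ are evaluated at $\theta_0$. The first theorem limits the accuracy of every estimator.

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon>0$. The total variation distance between the laws of the data under $(\theta_0,V_0)$ and $(\theta_m,V_{0,m})$ tends to zero in each of the following cases.*

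*(a) $\beta_m=\beta_0$, $V_{0,m}=V_0$ and $|\psi_m-\psi_0|=O(m^{-\rho_*-\varepsilon})$.*

*(b) $\psi_m=\psi_0$, $V_{0,m}/\beta_m=V_0/\beta_0$ and $|\beta_m-\beta_0|=O(m^{-\rho_0-\varepsilon})$.*

The second theorem shows that these exponents are sharp.

**Theorem 2.** *Let Assumption 1 hold and let $K\ge2\kappa$. Under every sequence of true values $(\theta_m,V_{0,m})\to(\theta_0,V_0)$, and for every $\varepsilon>0$,*
$$\hat\theta_K-\theta_m=o_p(m^{-\rho_0+\varepsilon}),\qquad \hat\psi_K-\psi_m=o_p(m^{-\rho_*+2/K}).$$

For a real function of $\theta$, call $\rho$ *attainable* if some estimator has error $o_p(m^{-\rho})$ under every sequence $(\theta_m,V_{0,m})\to(\theta_0,V_0)$. The *local minimax exponent* is the supremum of the attainable $\rho$.

**Corollary 1.** *Under Assumption 1, the local minimax exponent is $\rho_0$ for each of $\omega,\beta,\alpha$. It is $\rho_*$ for each of $\gamma,\omega/\beta,\alpha/\beta$.*

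Up to factors $m^{o(1)}$, we have $m^{-\rho_0}=n^{-1/2}m^{-1/4}$, and $m^{-\rho_*}$ is as follows.

| Regime | Rate for $\gamma$, $\omega/\beta$, $\alpha/\beta$ |
|---|---|
| $\delta\ge3$ | $n^{-1/2}m^{-1/4}$ |
| $2<\delta<3$ and $\kappa\le(\delta-2)/6$ | $n^{-1/(2\delta-4)}m^{-1/4}$ |
| $\delta<3$ and $\kappa\ge(\delta-2)/6$ | $n^{-1/2}m^{-(6-\delta)/12}$ |

## 4. AN EXAMPLE

Take $(\omega,\beta,\gamma)=(0.2,0.6,0.3)$, so that $\theta\in\Theta$ when $\alpha^2<0.48$. For $\alpha=0$ we have $\delta=\infty$, and the optimal rate for $\gamma$ is $n^{-1/2}m^{-1/4}$. For $\alpha=-\sqrt{0.4}$ we have $\delta=7/3$, and the optimal rate becomes
$$n^{-3/2}m^{-1/4}\quad\text{if }\kappa\le\tfrac1{18},\qquad\qquad n^{-1/2}m^{-11/36}\quad\text{if }\kappa\ge\tfrac1{18}.$$

In general, $\delta$ decreases from $\infty$ to $1/\beta$ as $\alpha^2$ increases to $4\beta\omega$. A fast regime therefore exists for given $(\omega,\beta,\gamma)$ exactly when $\beta>1/3$. Over $\Theta$, the exponent of $m$ in the last row of the table takes every value in $(1/4,5/12)$.

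## 5. CONCLUSION

Under Assumption 1, the rate $n^{-1/2}+m^{-1/4}$ can always be improved to $n^{-1/2}m^{-1/4}$, up to an arbitrarily small power of $m$. No further polynomial gain is possible for $\omega$, $\beta$ or $\alpha$. For $\gamma$, $\omega/\beta$ and $\alpha/\beta$, a further gain is possible exactly when $\delta<3$, and (3.1) gives its size.

These results determine exponents only. Subpolynomial factors, limit distributions and finite sample performance are not studied here.

## APPENDIX

The positive constants $c,C$ may change from line to line. They do not depend on $m$ or on the day, and they are uniform for parameters near $(\theta_0,V_0)$. We take $m$ large. Replacing $X$ by $-X$ if necessary, we assume $\alpha_0\ge0$.

Within a day, write $v_t=h(t)+y_t^2$, where
$$h(t)=V-\chi+bt,\qquad y_t=\sqrt\beta Z_t+\frac{\alpha}{2\sqrt\beta}.$$
Also put $\phi(t)=\{b+\beta h(t)\}/2$. We always have $h(1)=\omega-\chi+\gamma V\ge\gamma V$.

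Call the day *low* if $V\le\omega$ and *high* otherwise. Since $2\phi(0)=\omega-(1-\beta-\gamma)V-\beta\chi$ and $\chi<\omega$,
$$b\ge\gamma\omega\ \text{ and }\ 2\phi\ge\gamma\omega\ \text{ on low days},\qquad h\ge V\min(\gamma,1-\chi/\omega)\ \text{ on high days}. \tag{A.1}$$

### A1. Proof of Proposition 1

(a) The coefficient $\sqrt{v_p^+}$ is locally $1/2$-Hölder and has linear growth. By the Yamada–Watanabe theorem, (2.3) with this coefficient has a unique strong solution, and $\sup_t|Z_t|$ has all moments. Itô's formula gives
$$dv_t=(b+\beta v_t^+)\,dt+2\sqrt\beta\,y_t\sqrt{v_t^+}\,dB_t. \tag{A.2}$$
On high days $v\ge h>0$. On low days $v$ would increase at rate $b>0$ throughout any excursion below zero, so there is no such excursion.

By (2.1),
$$V_{i+1}-\underline V=\gamma(V_i-\underline V)+\beta\{\xi_{i+1}+\alpha/(2\beta)\}^2, \tag{A.3}$$
so $V_i\ge\underline V$. Taking expectations in (A.2) gives
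$$E[V_{i+1}\mid\mathcal F_i]=V_i+\beta^{-1}(e^\beta-1)\{\omega-(1-\beta-\gamma)V_i\}.$$
The coefficient of $V_i$ lies in $(0,1)$, so $\sup_iEV_i<\infty$. Finally, $E[\xi_{i+1}^2\mid\mathcal F_i]\le C(1+V_i)$.

(b) By (A.1), only low days need a proof. On such days
$$\beta(\chi-V)_+\le b/\delta .$$
Indeed, if $\underline V<\chi$, both sides are affine in $V\in[\underline V,\chi]$, they agree at $\underline V$, and the left side vanishes at $\chi$. It follows that $\beta y_t^2\le\beta v_t+b/\delta$.

For $0<\eta<1$ let $F(v)=\int_v^1(w+\eta)^{-\nu/2}dw$. By (A.2), the drift of $F(v_t)$ is at most
$$(v_t+\eta)^{-\nu/2}\{-b(1-\nu/\delta)+\nu\beta v_t\}\le-c(v_t+\eta)^{-\nu/2}+C(1+v_t).$$
Also $F(v)\ge-v$ and $F(V)\le C$. Hence every stopping time $T\le1$ satisfies
$$EF(v_T)^++cE\int_0^T(v_t+\eta)^{-\nu/2}dt\le C .$$
Let $\eta\downarrow0$. The choice $T=1$ gives the first claim. Stopping when $v$ first enters $[0,\ell]$ gives the second for $\ell\le1/2$, and larger $\ell$ are trivial. ∎

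### A2. Proof of Proposition 2

For $1\le k\le4$, let $s_k$ be the average of $E[Z_t^2\mid\mathcal G]$ over the observation times of cell $k$. The process $Z$ is a martingale, and different cells contain independent errors. Thus $E[A_kA_l\mid\mathcal G]=s_k$ for $1\le k<l\le4$, and $E[\tau Q\mid\mathcal G]=s_3-s_2$. By (A.2),
$$E[Z_{t+\tau}^2-Z_t^2\mid\mathcal F_t]=\frac{e^{\beta\tau}-1}{\beta}v_t+\frac{e^{\beta\tau}-1-\beta\tau}{\beta^2}b .$$
Average this identity over cell 2. The average of $E[v_t\mid\mathcal G]$ over that cell equals $E[V+b\bar t+\alpha A_2+\beta A_2A_3\mid\mathcal G]$, which proves the claim. ∎

### A3. Proof of Theorem 1

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We need three lemmas. The first gives a Lamperti transform that remains valid when $h$ changes sign.

**Lemma 1.** *For $\theta$ near $\theta_0$, the process $L_t=\beta^{-1/2}\log(\sigma_t+y_t)$ is well defined, and*
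$$Z_t=G_p(t,L_t),\qquad \sigma_t=S_p(t,L_t),\qquad dL_t=\mu_p(t,L_t)\,dt+dB_t,$$
*where*
$$G_p(t,x)=\frac{e^{\sqrt\beta x}-h(t)e^{-\sqrt\beta x}}{2\sqrt\beta}-\frac\alpha{2\beta},\qquad S_p=\partial_xG_p,$$
$$\mu_p(t,x)+\frac{\sqrt\beta}2=\frac{\phi(t)e^{-\sqrt\beta x}}{\sqrt\beta\,S_p(t,x)}=\frac{2\phi(t)}{\sqrt\beta\,\{e^{2\sqrt\beta x}+h(t)\}}. \tag{A.4}$$

*Proof.* Proposition 1(b) with $\nu=1$ gives $\int_0^1dt/\sigma_t<\infty$ almost surely. Apply Itô's formula to $\sqrt{v_t+\eta}$ and let $\eta\downarrow0$. Dominated convergence gives
$$d\sigma_t=\phi(t)\sigma_t^{-1}dt+\sqrt\beta\,y_t\,dB_t .$$
Since $dy_t=\sqrt\beta\sigma_t\,dB_t$, we obtain
$$d(\sigma+y)=\phi\sigma^{-1}dt+\sqrt\beta(\sigma+y)\,dB .$$
The initial value of $\sigma+y$ is positive because $\alpha_0\ge0$. On low days it stays positive by variation of constants, since $\phi>0$. On high days it is positive because $\sigma>|y|$. The formulas follow from Itô's formula and $(\sigma+y)(\sigma-y)=h$. ∎

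We now compare one day under $(\theta,V)$ with one day under $(\theta',V')$. For the next two lemmas, divide all prices by $\sqrt V$. The noise variance becomes $a^2/V$, and the parameters become
$$p=(1,\ b/V,\ \alpha/\sqrt V,\ \beta),\qquad p'=(V'/V,\ b'/V,\ \alpha'/\sqrt V,\ \beta').$$
We keep the notation $Z,v,h,\phi$ for the rescaled objects, and Lemma 1 holds for them. The vector $p$ is bounded and $h(1)\ge\gamma$. By (A.1), either $\phi\ge c$ on $[0,1]$ or $h\ge c$ on $[0,1]$.

We assume $|p'-p|\le\Delta\le m^{-1/4}$, so the same alternative holds for $p'$. Put
$$M=\exp\{(\log m)^{2/3}\}=m^{o(1)},$$
and write $x\lesssim x'$ for $x\le M^Cx'$.

The second lemma deals with the exact closing price. Let $t_1=1-1/m$, and let $\Pi_p(z)$ be the law of $Z_1$ given $Z_{t_1}=z$.

**Lemma 2.** *If $|z|,|z'|\lesssim1$, then $H^2(\Pi_p(z),\Pi_{p'}(z'))\lesssim\Delta^2+m(z-z')^2$.*

*Proof.* On $[t_1,1]$ we have $h\ge c$ along the whole segment from $p$ to $p'$. Hence $G_p(t,\cdot)$ is a diffeomorphism of $\mathbb R$, and $S_p\ge ce^{\sqrt\beta|x|}$. Moreover, $\mu_p$ and its derivatives of order at most two in $(p,t,x)$ are bounded.

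Define $x,x_1$ by $z=G_p(t_1,x)$ and $z_1=G_p(1,x_1)$, and let $I(t,x)=\int_0^x\mu_p(t,w)\,dw$. By Girsanov's theorem, as in Dacunha-Castelle and Florens-Zmirou (1986), the density of $\Pi_p(z)$ at $z_1$ is
$$\sqrt{m/(2\pi)}\ \exp\{-m(x_1-x)^2/2+J\}\big/S_p(1,x_1),$$
where
$$J=I(1,x_1)-I(t_1,x)+\log E\exp\Big\{-\int_{t_1}^1\big(\partial_tI+\tfrac12\partial_x\mu_p+\tfrac12\mu_p^2\big)(t,W_t)\,dt\Big\}$$
and $W$ is a Brownian bridge from $x$ to $x_1$.

The integrand is Lipschitz in its space variable, and its $p$-derivative has linear growth. Write $W$ as a straight line plus a centred bridge, and differentiate under the expectation. This gives
$$|\partial_xJ|+|\partial_{x_1}J|\le C,\qquad |\partial_pJ|\le C(1+|x|+|x_1|).$$

The $p$-derivative of the inverse of $G_p$ is $\Phi=-\partial_pG_p/S_p$. This function and its first derivatives in $(t,x)$ are bounded by $C(1+|x|)$. The score for $p$ is therefore
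$$-m(x_1-x)\{\Phi(1,x_1)-\Phi(t_1,x)\}+O(1+|x|+|x_1|),$$
and the score for $z$ is $O(1+m|x_1-x|)$.

Under $\Pi_p(z)$, the variable $\sqrt m(x_1-x)$ is a standard normal variable plus a bounded one. The two scores thus have $L_2$ norms at most $C(1+|x|)\lesssim1$ and $C\sqrt m$. Integrating the derivative of the square root of the density along the segment from $(p,z)$ to $(p',z')$ proves the lemma. ∎

**Lemma 3.** *Let $0\le\ell\le1/2$ and $\bar\ell=\ell\vee m^{-1/3}$. Take $j=1$, or take $j=0$ provided that $p'=\varsigma p$ for a scalar $\varsigma$. Suppose that $\Delta\le m^{-1/4}\bar\ell^{\,j/4}$. Then the two laws of the day's observations satisfy*
$$H^2\le M^C(1+V)\Delta^2\sqrt m\,E\int_0^1(v_t\vee\bar\ell)^{-j-1/2}dt+4P\big(\min_tv_t<\ell\big)+\varepsilon_m,$$
*where $\varepsilon_m$ depends only on $m$ and decays faster than every power of $m$.*

*Proof.* **Step 1: the coupling.** Put $s=m^{-1/6}$ and $\bar\sigma_t=\sigma_t\vee s$. Let $T$ be the minimum of 1 and the infimum of the times $t$ at which one of the following holds:
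$$v_t<\ell,\qquad |B_t|\ge\log M,\qquad \sup_{r\le t}\frac{|B_t-B_r|}{(t-r+1/m)^{1/2}}\ge M .$$
Gaussian tail bounds give $P(T<1)\le P(\min v<\ell)+\varepsilon_m/4$.

By (A.4), the drift of $L$ is bounded below, and it is bounded above when $L\ge C$. Hence $|L_t|\le C+2\log M$ on $[0,T]$. Within distance one of this range, $G_p$, $S_p$ and their derivatives of order at most two are all $\lesssim1$ in modulus.

Let $Z'$ start at zero and solve
$$dZ'_t=\sqrt{v_{p'}(t,Z'_t)^+}\,(dB_t+u_t\,dt).$$
Write $L'$ and $\sigma'$ for its Lamperti transform and volatility, and put $U=L'-L$ and $D=Z'-Z$. Up to time $T$ we use the control
$$u_t=-\sqrt m\,\bar\sigma_t(U_t-U_t^*),\qquad
U_t^*=\begin{cases}-(G_{p'}-G_p)(t,L_t)/\bar\sigma_t,&j=1,\\[2pt] (\varsigma^{-1/2}-1)L_t+\dfrac{\log\varsigma}{2\sqrt{\varsigma\beta}},&j=0.\end{cases}$$

To construct the pair, truncate $u$ to $[-m,m]$. In the formula for $u$, also bound the arguments of the logarithms defining $L$ and $L'$ below by $1/m$. The system for $(Z,Z')$ then has continuous coefficients of linear growth, so it has a weak solution. After $T$, set $u=0$ and continue $Z'$ as the strong solution.

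By Girsanov's theorem, $B+\int u\,dt$ is a Brownian motion under an equivalent measure $P'$. Under $P'$, the process $Z'$ has the law of the $p'$ model. Lemma 1 therefore gives, for almost every $t$,
$$\dot U_t=u_t+\mu_{p'}(t,L'_t)-\mu_p(t,L_t). \tag{A.5}$$

**Step 2: a uniform bound.** We claim that on $[0,T]$,
$$|U_t|+|U_t^*|\lesssim\Delta\bar\ell^{-j/2}\le\min(s,\ \Delta s^{-j}). \tag{A.6}$$
The last inequality follows from the assumption on $\Delta$. Clearly $|U_t^*|\lesssim\Delta\bar\sigma_t^{-j}\le\Delta\bar\ell^{-j/2}$ and $|U_0|\le C\Delta$. We work up to the first time at which $|U|=1$. Until then the logarithms are not truncated.

If $h\ge c$, the difference of drifts in (A.5) is at most $C|U|+M^C\Delta$ in modulus.

If $\phi\ge c$, consider the reciprocal of (A.4). It is positive along both paths for almost every $t$. Its $x$-derivative is at least $M^{-C}$, and its $p$-derivative is $\lesssim1$ in modulus. Hence, when $|U|\ge M^{C'}\Delta$ with $C'$ large, the primed reciprocal minus the unprimed one has the sign of $U$. The difference of drifts, multiplied by the sign of $U$, is then at most $C\Delta$.

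The control satisfies $uU\le0$ when $|U|\ge|U^*|$. In both cases, therefore, $d|U|/dt\le C|U|$ whenever $|U|\ge M^{C'}\Delta\bar\ell^{-j/2}$. Gronwall's inequality proves (A.6). It follows that $|U|$ never reaches 1 and that no truncation is active before $T$.

**Step 3: a bound depending on the current volatility.** We claim that on $[0,T]$,
$$|u_t|+\sqrt m\,|D_t|\lesssim\Delta\,m^{1/4}\bar\sigma_t^{-j-1/2}. \tag{A.7}$$
Let $C_0$ be a large constant. If $\sigma_t<M^{C_0}s$, the bound for $u_t$ follows from (A.6) and $m^{1/4}=s^{-3/2}$.

Suppose that $\sigma_t\ge M^{C_0}s$, and put $\lambda=\sqrt m\,\sigma_t$. Note that $\lambda^{-1/2}=\sigma_t(s/\sigma_t)^{3/2}$. Consider the window $\{r\in[0,T]:|r-t|\le M/\lambda\}$. Moving away from $t$, as long as $\sigma_r/\sigma_t\in[1/2,2]$, the drift of $L$ is $\lesssim1/\sigma_t$ in modulus. The definition of $T$ then gives
$$|L_r-L_t|+|\sigma_r-\sigma_t|\lesssim\lambda^{-1/2}+(\lambda\sigma_t)^{-1}\lesssim\lambda^{-1/2}.$$
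The implied power of $M$ does not depend on $C_0$. For large $C_0$, continuity shows that these bounds and $\sigma_r/\sigma_t\in[1/2,2]$ hold on the whole window. By (A.6), we also have $\sigma'_r\ge\sigma_r/2$ there. The definition of $U^*$, (A.4) and (A.6) now yield
$$|U_r^*-U_t^*|\lesssim\Delta\sigma_t^{-j-1}\lambda^{-1/2},\qquad |\mu_{p'}(r,L'_r)-\mu_p(r,L_r)|\lesssim\Delta s^{-j}\sigma_t^{-2}.$$

On the window, (A.5) is a linear equation for $U_r-U_t^*$ with damping coefficient $\sqrt m\sigma_r\in[\lambda/2,2\lambda]$. Solving it from $r_0=(t-M/\lambda)_+$ gives
$$|u_t|\lesssim\lambda e^{-\lambda(t-r_0)/2}|U_{r_0}-U^*_{r_0}|+\Delta\sigma_t^{-j-1}\lambda^{1/2}+\Delta s^{-j}\sigma_t^{-2}.$$
The second term equals the right side of (A.7). The third is no larger, because $s\le\sigma_t$. If $r_0>0$, the first term is negligible because of the factor $e^{-M/2}$. If $r_0=0$, then $Z_0=Z_0'=0$ implies $|U_0-U_0^*|\le C\Delta^2$, and $\lambda\Delta^2\lesssim\Delta m^{1/4}$. Since $\bar\sigma_t\lesssim1$, this proves the bound for $u$.

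For $D$, the mean value theorem and (A.6) give
$$|G_{p'}(t,L_t+U_t)-G_{p'}(t,L_t+U_t^*)|\lesssim\bar\sigma_t|U_t-U_t^*|=|u_t|/\sqrt m .$$
The remaining difference $G_{p'}(t,L_t+U_t^*)-G_p(t,L_t)$ is exactly zero when $j=0$. When $j=1$, Taylor's formula bounds its modulus by
$$M^C\big(\Delta1_{\{\sigma_t<s\}}+\Delta^2\bar\sigma_t^{-2}\big)\lesssim\Delta m^{-1/4}\bar\sigma_t^{-3/2},$$
where we used $\Delta\le m^{-1/4}\bar\sigma_t^{1/2}$. This proves (A.7).

The window argument also shows that $\bar\sigma_t\lesssim\bar\sigma_r$ whenever $r,t\le T$ and $|r-t|\le1/m$.

**Step 4: the observations.** A noisy observation at an integer time adds no information to the exact one. Generate the remaining data by adding noise to $Z_{k/m}$, $k<m$, and drawing the closing return from $\Pi_p(Z_{t_1})$. Under $P$ this produces the first law. The same recipe with $Z'$ and $p'$ produces the second law under $P'$.

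Use the primed recipe under $P$ as an intermediate law. The Kullback–Leibler bound gives $H^2(P,P')\le\frac12E\int u_t^2dt$. By the triangle inequality, the convexity of $H^2$ and its subadditivity over products,
$$H^2\le E\int_0^Tu_t^2dt+4P(T<1)+2E\,1_{\{T=1\}}\Big[\frac V{4a^2}\sum_{k<m}D_{k/m}^2+H^2\big(\Pi_p(Z_{t_1}),\Pi_{p'}(Z'_{t_1})\big)\Big].$$
Apply (A.7), and compare the sum with an integral using the last sentence of Step 3. Since $\sigma_{t_1}\ge c$, Lemma 2 bounds the final Hellinger term by $M^C\Delta^2\sqrt m$. On $[0,T]$ we have $\bar\sigma_t^2=v_t\vee\bar\ell\lesssim1$, and the lemma follows. ∎

**Proof of Theorem 1.** Let $P_0$ and $P_m$ be the two laws of the data. The opening variances $V_i$ and $V_i'$ under these laws are functions of the observed returns. Let $H_i$ be the Hellinger distance between the two conditional laws of day $i$ given the earlier data.

It suffices to prove that $\sum_iH_i^2\to0$ in $P_0$-probability (Kabanov, Liptser and Shiryaev, 1986). To see this, let $\tilde P$ use the kernel of $P_m$ on day $i$ if $\sum_{k\le i}H_k^2\le\eta$, and the kernel of $P_0$ otherwise. Backward induction shows that the Hellinger affinity of $P_0$ and $\tilde P$ is at least $1-\eta/2$. Also, $\tilde P$ and $P_m$ agree on $\{\sum H_i^2\le\eta\}$. The total variation distance between $P_0$ and $P_m$ is therefore at most $2\sqrt\eta+P_0(\sum H_i^2>\eta)$.

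(a) By (2.1),
$$V_i=\gamma^iV_0+\sum_{k<i}\gamma^k(\omega+\alpha\xi_{i-k}+\beta\xi_{i-k}^2),$$
and each bracket is comparable to $1+\xi_{i-k}^2$. Terms with lag at most $\log^2m$ change by a relative amount $O(|\theta_m-\theta_0|\log^2m)$. With probability tending to one, $\max_i\xi_i^2\le n^2$, and then the other terms change by $o(|\theta_m-\theta_0|)$ in total. On this event we may take $\Delta=m^{-\rho_*-\varepsilon+o(1)}$ on every day.

We apply Lemma 3 with $j=1$, choosing the level as follows.

- If $q_*=1/3$, take $\ell=0$ and $q=1/3$.
- If $q_*<1/3$, take $\ell=m^{-q}$ with $q_*<q<\min(1/3,q_*+\varepsilon)$. There is $\nu\in(2,\delta)$ with $q(\nu-2)>2\kappa$. By Proposition 1(b) and (A.1), the probabilities $P(\min v<\ell)$ sum to $o(1)$ over the days.

In both cases $\bar\ell=m^{-q}$. From (3.1) we have $2\kappa+q_*(3-\delta)_+\ge q_*$, so $\rho_*\ge(1+q_*)/4$. Thus the condition on $\Delta$ in Lemma 3 holds.

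Proposition 1(b), with $\nu\uparrow\min(\delta,3)$, and (A.1) give
$$E\int_0^1(v_t\vee\bar\ell)^{-3/2}dt\le m^{q(3-\delta)_+/2+o(1)}$$
uniformly over the days. Since $\sum_iV_i=O_p(n)$ and $(3-\delta)_+<2$,
$$\sum_iH_i^2=O_p\big(m^{-2\varepsilon+(q-q_*)(3-\delta)_+/2+o(1)}\big)+o_p(1)=o_p(1).$$

(b) Here $V_i'=\varsigma V_i$ and $p'=\varsigma p$ on every day, with $\varsigma=\beta_m/\beta_0$. Apply Lemma 3 with $j=0$ and $\ell=0$. Since $\delta>1$, we have $E\int_0^1v_t^{-1/2}dt\le C$. Hence
$$\sum_iH_i^2=O_p\big(M^Cn\sqrt m\,(\varsigma-1)^2\big)+o(1)=o_p(1).\qquad∎$$

### A4. Proof of Theorem 2

We write $\theta$, $\vartheta$ and $\psi$ for the true values, which may depend on $m$. Write $X\prec X'$ if, for every $\varepsilon>0$, the probability that $|X|\le m^\varepsilon X'$ tends to one. For quantities indexed by blocks, the inequality must hold for all the blocks concerned at once.

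Starting (2.1) from zero causes the error $\gamma^iV_0$. Outside the first segment this is smaller than every power of $m$, and we absorb it in the remainders. On quiet days, $p_i(\cdot)$ and its first two derivatives are bounded by $C\Gamma_i\le C\log^2m$ near the true parameter.

Boundary steps are considered only for $\delta\le3$ and $0<q<q_*$. Put $\mathcal N=n/\tau$ for a regular step and $\mathcal N=n\ell^{\delta/2}/\tau$ for a boundary step. Then
$$\tau/\ell\asymp m^{-(1-3q)/2},\qquad \sqrt{\ell\tau}\le Cm^{-1/4},\qquad \ell\,\mathcal N^{-1/2}=m^{-\rho(q)+o(1)}. \tag{A.8}$$

**Lemma 4.** *Let $I\subset(\underline V(\theta_0),\infty)$ be a compact interval of positive length. With probability tending to one, each segment contains at least $n/\log m$ quiet days with $V_i\in I$.*

*Proof.* Suppose that $V_i$ is bounded. Then $h\ge c$ on a fixed final part of the day, and the value of $Z$ at the start of that part is tight. On that part $L$ has bounded drift, and $G_p(1,\cdot)$ maps onto $\mathbb R$. By Girsanov's theorem, the day's return falls in any given open interval with conditional probability bounded below.

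In (A.3), take several returns close to $-\alpha/(2\beta)$, followed by one return of suitable size. This shows that for each $C_1$ there are $i_0$ and $c$ such that
$$P(V_{i+i_0}\in I\mid\mathcal F_i)\ge c\quad\text{on }\{V_i\le C_1\}.$$
The variables $1_{\{V_{i+i_0}\in I\}}-P(V_{i+i_0}\in I\mid\mathcal F_i)$ are uncorrelated beyond lag $i_0$, so their sum over a segment is $O_p(\sqrt n)$.

By Markov's inequality, with probability at least $1-C/C_1$, half the days of the segment have $V_i\le C_1$. On this event the number of days with $V_i\in I$ is at least $c'n-O_p(\sqrt n)$. Since $E\Gamma_i\le C$, only $O_p(n/\log^2m)$ days are not quiet. As $C_1$ is arbitrary, the lemma follows. ∎

**Lemma 5.** *Let $g^0$ be the gradient of $v_i(\cdot\,;r,Z_r)$ at the true parameter, in the coordinates being updated. Sum over the blocks of quiet days in a segment other than the first. In the boundary case, keep only blocks with $v_r\le\ell$. Then*
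$$\mathcal N\prec\lambda_{\min}\Big(\sum g^0g^{0T}\Big).$$

*Proof.* Fix a unit vector $e$, and let a dot denote differentiation in direction $e$. Then $|\dot\theta|\ge c$, with $\dot\beta=0$ in the boundary case. We have $e^Tg^0=\pi(r,Z_r)$, where
$$\pi(t,z)=\dot V+\dot bt+\dot\alpha z+\dot\beta z^2,\qquad \dot b+(1-\gamma)\dot V=\dot\omega+\dot\gamma V .$$
Take two disjoint intervals $I_1,I_2$ as in Lemma 4, to be specified below. Throughout at least one of them,
$$|\dot\omega+\dot\gamma V|+|\dot\alpha|+|\dot\beta|\ge c,$$
with $c$ independent of $e$. Call a quiet day *favourable* if $V_i$ lies in that interval. On such a day the coefficient vector of $\pi$ is $\mathcal F_i$-measurable and has norm at least $c$.

*Regular case.* Choose $I_1,I_2$ above $\omega_0$. No nonzero polynomial of the form $\pi$ vanishes on all of $\{1/3,2/3\}\times\{-1,0,1\}$. Hence $|\pi|\ge c$ on a ball of fixed radius around one of these points. The day is high, so $L$ has bounded drift. With conditional probability at least $c$, the path $(t,Z_t)$ stays in that ball during an interval of fixed length. The number $n_i$ of blocks starting in the ball therefore satisfies $n_i\le1/\tau$ and $E[n_i\mid\mathcal F_i]\ge c/\tau$.

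*Boundary case.* Choose $\nu>\delta$, $\nu\ne2$, so close to $\delta$ that $q(\nu-2)_+<2\kappa$. While $h(t)<0$, put
$$\delta_t=\frac{b}{\beta|h(t)|},\qquad R_t=L_t-\frac{\log|h(t)|}{2\sqrt\beta}.$$
By Lemma 1, $R_t\ge0$, $\sigma_t=|h(t)|^{1/2}\sinh(\sqrt\beta R_t)$, $y_t>0$, and
$$dR_t=\tfrac12\sqrt\beta\,(\delta_t-1)\coth(\sqrt\beta R_t)\,dt+dB_t. \tag{A.9}$$
At $V=\underline V$ and $t=0$, the dimension $\delta_t$ equals (2.4). Hence there is $\eta>0$ such that $h(t)\le-\eta$ and $1<\delta_t\le\nu$ whenever $V\le\underline V+4\eta$ and $t\le4\eta$. Choose $I_1,I_2$ inside $(\underline V,\underline V+4\eta)$.

The curve
$$z_*(t)=\sqrt{|h(t)|/\beta}-\alpha/(2\beta)$$
has second derivative bounded away from zero on $[0,4\eta]$. Its points at $t=\eta,2\eta,3\eta$ are thus uniformly non-collinear. Since $\pi$ is now affine, $|\pi|\ge c$ on a ball of fixed radius around one of them. Also, $v_t\le\ell$ implies $Z_t=z_*(t)+O(\ell)$. So there is an $\mathcal F_i$-measurable time window of fixed length in $[\eta/2,4\eta]$ on which $v_t\le\ell$ implies $|\pi(t,Z_t)|\ge c$.

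Since $x\coth x\le1+x^2$, the drift of $R^2$ is at most $\nu(1+R^2)$. The comparison theorem for one-dimensional equations (Ikeda and Watanabe, 1989, Theorem VI.1.1) gives $R^2\le\Xi$ on $[0,4\eta]$, where
$$d\Xi_t=\nu(1+\Xi_t)\,dt+2\sqrt{\Xi_t}\,dB_t$$
and $\Xi_0$ is a constant upper bound for $R_0^2$.

The law of $\Xi_t$ is that of $(e^{\nu t}-1)/\nu$ times a noncentral chi-square variable with $\nu$ degrees of freedom. For small $x$ and $t\le1$, it follows that $P(\Xi_t\le x)\le C(x/t)^{\nu/2}$ from any starting point. From our starting point, $P(\Xi_t\le x)\ge cx^{\nu/2}$ for $t\in[\eta/2,4\eta]$.

Let $n_i$ count the blocks that start in the window and have $\Xi_r\le c\ell$, where $c$ is small enough to force $v_r\le\ell$. Put $\bar n=\ell^{\nu/2}/\tau$. Then $E[n_i\mid\mathcal F_i]\asymp\bar n$. By the Markov property and $\tau\le\ell$,
$$E[n_i^2\mid\mathcal F_i]\le C\bar n\sum_{0\le k\le1/\tau}\min\{1,(\ell/(k\tau))^{\nu/2}\}\le C\bar n^2\ell^{-(\nu-2)_+/2}.$$
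With $\ell=1$, these moment bounds also cover the regular case.

*Summation.* The sum of $n_i-E[n_i\mid\mathcal F_i]$ over favourable days is a martingale. Apply Chebyshev's inequality to it. On the event of Lemma 4 for $I_1$ and $I_2$, we obtain $\sum n_i\ge cn\bar n/\log m$, outside an event of probability at most
$$Cn^{-1}\ell^{-(\nu-2)_+/2}\log^2m .$$
This is bounded by a negative power of $m$.

Every counted block has $|e^Tg^0|\ge c$ and $|g^0|\le C\log^2m$. Take a union bound over a net of unit vectors with mesh $c/(2C\log^2m)$, which has $O(\log^6m)$ points. With probability tending to one, the smallest eigenvalue is then at least $cn\bar n/\log m$. Since $\nu$ may be arbitrarily close to $\delta$, the lemma follows. ∎

**Lemma 6.** *Let $\tilde\vartheta$ be computed from earlier segments, with $|\tilde\vartheta-\vartheta|\prec m^{-1/4}$.*

*(a) A regular step has error $\prec m^{-\rho_0}+m^{-1/4}|\tilde\vartheta-\vartheta|$.*

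*(b) If also $|\tilde\psi-\psi|\prec m^{-q'}$ for some $q'>q$, a boundary step estimates $\psi$ with error*
$$\prec m^{-\rho(q)}+m^{-1/4}|\tilde\psi-\psi|+\ell\,|\tilde\beta-\beta| .$$

*Proof.* *Block estimates.* Fix a local time $t_0$ and put $\Lambda=1+V+|Z_{t_0}|$. For $t_0\le t\le(t_0+5\tau)\wedge1$,
$$v_t\le v_{t_0}+C\Lambda(\tau+|Z_t-Z_{t_0}|)+\beta(Z_t-Z_{t_0})^2 .$$
Let $x$ be the conditional $L_k$ norm of $\sup_t|Z_t-Z_{t_0}|$, for a fixed $k\ge2$. The Burkholder–Davis–Gundy inequality gives $x^2\le C\tau(v_{t_0}+\Lambda\tau+\Lambda x+x^2)$. Hence
$$x^2\le C\tau(v_{t_0}+\Lambda^2\tau).$$
A cell average of the errors has $L_k$ norm at most $CN^{-1/2}\le C\sqrt{\ell\tau}$.

On quiet days $V+\sup_t|Z_t|\prec1$. There are polynomially many blocks, so a union bound with $k$ large gives
$$\sup_{r\le t\le r+5\tau}|Z_t-Z_r|+\max_l|A_l-Z_r|\prec\sqrt{\tau(v_r+\ell)}. \tag{A.10}$$
Let $\zeta=Q-f(p)$ at the true $p$. The same moment bounds with $t_0=r+\tau$ give
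$$E[\zeta^2\mid\mathcal G]\prec(v_{r+\tau}+\ell)^2. \tag{A.11}$$

*Selected blocks.* In a boundary step,
$$v_i(\tilde\vartheta;r,A_0)=(\tilde\beta/\beta)\,v_i(\beta,\tilde\psi;r,A_0).$$
By (A.8), (A.10) and $q'>q$, this equals $v_r+o_p(v_r+\ell)$, uniformly over the blocks of quiet days. The same is true of $v_t$ throughout the block. With probability tending to one, every such block with $v_r\le\ell$ is therefore selected, and $v_t\le3\ell$ throughout every selected block.

By Proposition 1(b), the expected total time with $v_t\le3\ell$ is at most $Cn\ell^{\nu/2}$ for every $0<\nu<\delta$. So the number of selected blocks is $\prec\mathcal N$, and $v_t\prec\ell$ on them. These two statements also hold for a regular step.

On selected blocks, $|g|\prec1$ and $|g-g^0|\prec m^{-1/4}$. Lemma 5 now gives
$$\Big\|\Big(\sum gg^T\Big)^{-1}\Big\|\prec\mathcal N^{-1}. \tag{A.12}$$

*The update.* Both $g$ and the selection rule are $\mathcal G$-measurable. By Proposition 2, $\sum g\zeta$ is a martingale transform. Its predictable variation is $\prec\mathcal N\ell^2$ by (A.11). Lenglart's inequality gives $|\sum g\zeta|\prec\ell\sqrt{\mathcal N}$.

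In a regular step, the gradient of $f$ between $\tilde\vartheta$ and $\vartheta$ differs from $g$ by $\prec m^{-1/4}$, by (A.8) and (A.10). Hence
$$|f(\vartheta)-f(\tilde\vartheta)-g^T(\vartheta-\tilde\vartheta)|\prec m^{-1/4}|\tilde\vartheta-\vartheta| .$$
In a boundary step, the same argument applies to $\psi$ with $\tilde\beta$ held fixed. At the true $\psi$, the expression $V+b\bar t+\alpha A_2+\beta A_2A_3$ is proportional to $\beta$, and it is $\prec\ell$ on selected blocks. Since $\tau\le\ell$, replacing $\beta$ by $\tilde\beta$ changes $f$ by $\prec\ell|\tilde\beta-\beta|$. Thus
$$|f(\vartheta)-f(\tilde\vartheta)-g^T(\psi-\tilde\psi)|\prec m^{-1/4}|\tilde\psi-\psi|+\ell\,|\tilde\beta-\beta| .$$
Insert these expansions in (3.2), and use (A.12) and (A.8). ∎

**Proof of Theorem 2.** *Initial estimate.* On days 0 and 1, the bounds (A.10) and (A.11) hold with $\ell=1$. In particular, $|Q-v_p(r,A_0)-\zeta|\prec m^{-1/4}$. The average over blocks of $(1,r,A_0,A_0^2)\zeta$ is $\prec m^{-1/4}$ by the martingale bound above.

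The normalized design matrix differs by $o_p(1)$ from the Gram matrix of $1,t,Z_t,Z_t^2$ in $L_2[0,1]$. This matrix is almost surely invertible. Indeed, if $e_1+e_2t+e_3Z_t+e_4Z_t^2$ vanishes identically, so does its quadratic variation $\int(e_3+2e_4Z_t)^2v_t\,dt$. This forces $e_3=e_4=0$, and then $e_1=e_2=0$. Also, $V_1\ne V_0$ almost surely, because $\xi_1$ has a density.

The law of the price increments on $[0,2]$ is weakly continuous in $(\theta,V_0)$, by tightness and uniqueness in law. Hence the inverse Gram matrices and $1/|V_1-V_0|$ are tight along our sequence of true values. The initial estimate therefore has error $\prec m^{-1/4}$.

*Regular steps.* By Lemma 6(a), the error after $K$ regular steps is
$$\prec m^{-\rho_0}+m^{-(K+1)/4}\prec m^{-\rho_0},$$
since $K\ge2\kappa$. The estimate of $\beta$ does not change afterwards. If $\delta>3$, the procedure stops with probability tending to one, and the theorem follows.

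*Boundary steps.* Let $\delta\le3$. With probability tending to one, $q_*-3/K\le\bar q\le q_*$. Outside an event of vanishing probability, the procedure can stop only if $\delta=3$ or $q_*\le3/K$. In either case $\rho_0>\rho_*-2/K$, as required.

Otherwise, $\bar q$ has finitely many possible values, so it suffices to treat each fixed value in $(0,q_*]$. We have
$$4\{\rho(q)-q\}=\{2\kappa-q(\delta-2)\}+(1-3q).$$
The right side is nonnegative at $q_*$ and has slope $-(1+\delta)<-2$. With $q_0=0$, it follows that
$$\rho(q_{k-1})>q_{k-1}+\tfrac12(\bar q-q_{k-1})=q_k .$$
Thus an estimate of $\psi$ with error $\prec m^{-\rho(q_{k-1})}$ satisfies the hypothesis of Lemma 6(b) at level $q_k$. The next error is
$$\prec m^{-\rho(q_k)}+m^{-\rho_0-1/4}+m^{-\rho_0-q_k}\prec m^{-\rho(q_k)},$$
because $\rho(q_k)-\rho_0\le q_k/2\le1/6$. By induction, the final error is $\prec m^{-\rho(q_K)}$. Finally, $\rho(q_K)\ge\rho_0$ and
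$$\rho_*-\rho(q_K)\le\tfrac12\big(3/K+2^{-K}/3\big)<2/K .$$
This proves both assertions. ∎

### A5. Proof of Corollary 1

Theorem 2, with $K$ large, shows that every exponent below the stated one is attainable.

Conversely, suppose that a larger exponent were attainable. The corresponding estimator would distinguish, with error probabilities tending to zero, two parameter sequences covered by Theorem 1. For a coordinate of $\psi$, use part (a) and change only that coordinate. For $\omega$ and $\beta$, and for $\alpha$ when $\alpha_0\ne0$, use part (b). When $\alpha_0=0$ we have $\rho_*=\rho_0$, so part (a) applies to $\alpha$. Each case contradicts the convergence in total variation. ∎
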